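# RAS–PML with bounded local problems: generic superlinear lower bounds for worst-case GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Yu, Gong, Graham and Zhang observe $\mathcal O(k)$ iteration counts for the one-level restricted additive Schwarz method with perfectly matched layers (RAS–PML) on $\mathcal O(k^d)$ subdomains, $d=2,3$. Their overlaps and PMLs contain $\mathcal O(\log k)$ mesh layers. We show that this number generically cannot be kept constant, even with full GMRES. We consider constant wave speed, $Q_1$ elements with fixed $kh$, and a checkerboard whose boundary cells have half width. The subdomain size, the layer widths and the PML profile are fixed in mesh units. For all but finitely many $kh$ and almost every strength of the outer PML, the worst-case GMRES iteration count is at least $k^{1+\eta}$ for some $\eta>0$ and all large $k$. Our exponent is given by the variation, over the propagation directions, of the phase of a single-cell quantity. In two dimensions, for weak local PMLs and large fixed subdomains, we construct examples in which the count is at least $k^2$ up to logarithms. This is the order of the number of unknowns.

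## 1. Introduction

Each application of a one-level Schwarz preconditioner moves information across a bounded number of subdomains. On a checkerboard with $n$ subdomains per direction, a wave therefore needs of order $n$ iterations to cross the domain. In a homogeneous medium every ray escapes after $\mathcal O(n)$ subdomains, and it is natural to expect that $\mathcal O(n)$ iterations suffice.

Xie et al. [1] take $n$ proportional to the wavenumber $k$ and aim at $\mathcal O(k)$ parallel time on $\mathcal O(k^d)$ processors. They observe linear iteration counts when the overlaps and PMLs are $\mathcal O(\log k)$ wavelengths wide. The local problems then grow with $k$. Bounded work per processor and iteration would require widths of a fixed number of wavelengths.

With such widths, Richardson iteration diverges in [1, Table 2]. That experiment leaves two remedies open. First, its profile $g(x)=10kx^3$ gives a layer of one wavelength the total damping $kg(2\pi/k)=80\pi^3/k$, which tends to zero. One could keep the damping fixed and large instead. Second, one could use GMRES, which restores convergence for thin PMLs in [2, Tables 1–2]. We prove that, for generic parameters, the two remedies together do not give a worst-case count of $\mathcal O(k)$.

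### 1.1. Related Work

Exact transparent conditions give convergence in $n$ steps on $n$ strips [3]. Galkowski et al. [4] obtain a ray-based iteration count for PML conditions on fixed Cartesian decompositions as $k\to\infty$. For a growing number of strips, Bootland et al. [5] and Dolean et al. [6] compute limiting spectra by reduction to block Toeplitz matrices; see also [7]. That reduction is not available on a checkerboard. Marchand et al. [8] study the growth of GMRES counts caused by strong trapping, which is absent here.

Potential theory is a classical tool for Krylov methods [9]. Chen et al. [10] show that normal systems with an angular eigenvalue gap $\vartheta$ have worst-case complexity governed by the power $\pi/\vartheta$ of the condition number. The same exponent appears below. Our task is to establish it for one specific nonnormal family, whose spectrum is not known. Spectra of non-Hermitian lattice operators can depend strongly on the boundary [11], so Fourier analysis of the interior alone does not suffice.

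We use subharmonicity to pass from a solvable boundary condition to a generic one. This strategy follows Christiansen's work on resonances [12]. The use of subharmonic Vandermonde products of eigenvalues goes back to Słodkowski [13].

### 1.2. The contributions of the present paper

We associate with the preconditioner a *phase gap* $\vartheta\in[0,\pi]$, defined by a problem on one cell. In the setting of Section 2 we prove the following.

1. **A lower bound beyond the propagation bound.** If $1<\alpha\le2$ and $\alpha<\pi/\vartheta$, then for almost every strength of the outer PML, worst-case GMRES needs at least $k^\alpha$ iterations, up to logarithms.
2. **No fixed PML avoids it.** For every admissible cell size, overlap, PML width and profile, we have $\vartheta<\pi$ for all but finitely many $kh$.
3. **An extremal example.** For $d=2$, weak local PMLs, suitable $kh$ and large fixed cells give $\vartheta<\pi/2$. The worst-case count then equals the number of unknowns, up to logarithms.

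These results concern bounded local problems. They do not contradict the experiments with logarithmic widths in [1].

### 1.3. Paper Organization

Section 2 defines the method. Section 3 states the results and proves the lower bound. Section 4 proves the two results on the phase gap, and Section 5 concludes.

## 2. Problem formulation and the RAS–PML method

### 2.1. The Helmholtz problem

We discretize $-\Delta u-k^2u=f$ on the unit cube in dimension $d\in\{2,3\}$, using $Q_1$ elements of size $h=1/(np)$. All lengths are measured in units of $h$, so that $\Omega=(0,np)^d$. We fix
$$\lambda:=(kh)^2\in(0,12)$$
and let $n\to\infty$. Thus $k=\sqrt\lambda\,np$, and there are $N=(np-1)^d$ unknowns.

A *profile* is a function $g\in C^2(\mathbb R)$ with $g=0$ on $(-\infty,0]$ and $g'>0$ on $(0,\infty)$. For scalings $\gamma_i=\gamma_i(x_i)$ we use the PML form of [1],
$$\sum_{i=1}^d\int\gamma_i^{-1}\partial_iu\;\partial_i(\gamma_i^{-1}\bar v)-\lambda\int u\bar v,\tag{2.1}$$
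with Dirichlet boundary conditions. The global matrix $A_n$ uses the scaling $1+\mathrm i s\,a_{\rm g}(x_i)$, where
$$a_{\rm g}(x)=g'(\kappa_{\rm g}-x)+g'(x-np+\kappa_{\rm g}).$$
The width $\kappa_{\rm g}>0$ is fixed, and $s>0$ is the *strength of the outer PML*.

The matrix of (2.1) is
$$\sum_i M\otimes\dots\otimes K^{\gamma_i}\otimes\dots\otimes M-\lambda M^{\otimes d},\qquad M=\tfrac16\operatorname{tridiag}(1,4,1).$$
With $D=\gamma^{-2}$, integration over each element gives
$$(K^\gamma u)(x)=\sum_\pm D_x^\pm\big(u(x)-u(x\pm1)\big),\qquad D_x^\pm=\frac12\Big(D(x)+\int_0^1D(x\pm y)\,dy\Big).\tag{2.2}$$
We write $K$ for $K^\gamma$ with $\gamma\equiv1$.

### 2.2. The RAS–PML method

Fix integers $\delta,\kappa\ge1$, the overlap extension and the local PML width. Put $R=\delta+\kappa$, and let the cell size $p\ge2R$ be even. For $j\in\mathbb Z$ set
$$I_j=\{x:|x-jp|<p/2+R\},\qquad \gamma^{(j)}(x)=1+\mathrm i g'(|x-jp|-p/2-\delta).$$
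Let $\chi_j$ equal $1$ for $|x-jp|\le p/2-\delta$, vanish for $|x-jp|\ge p/2+\delta$, and be linear in between.

For $j\in\{0,\dots,n\}^d$, the subdomain is $\Omega_j=\Omega\cap\prod_iI_{j_i}$ and its weight is $\chi_j=\prod_i\chi_{j_i}(x_i)$. The boundary cells thus have half width. The local matrix $A_{n,j}$ is that of (2.1) on $\Omega_j$, with scalings $\gamma^{(j_i)}+\mathrm i s\,a_{\rm g}$. If $\mathcal R_j$ denotes restriction to the nodes of $\Omega_j$, the preconditioner and the preconditioned matrix are
$$B_n=\sum_j\mathcal R_j^\top\chi_jA_{n,j}^{-1}\mathcal R_j,\qquad T_n(s)=B_nA_n.$$
We denote by $A_\square$ the local matrix of a subdomain far from $\partial\Omega$. It is invertible for all but finitely many $\lambda$.

For $\tau\in(0,1)$, let $m_n(\tau)$ be the least $m$ such that, for every vector $r$, some polynomial $q$ satisfies
$$\deg q\le m,\qquad q(0)=1,\qquad\|q(A_nB_n)r\|_2\le\tau\|r\|_2 .$$
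This is the worst-case iteration count of full, right-preconditioned GMRES. It is also a lower bound for restarted GMRES and for Richardson iteration with any relaxation parameters. If $T_n(s)$ is invertible, then $m_n(\tau)\le N$.

Throughout, the constants $c,C>0$ are independent of $n$, and $n$ is sufficiently large. The closed disc with centre $z$ and radius $\rho$ is $\mathbb D(z,\rho)$.

## 3. The lower bound and its analysis

### 3.1. The phase gap

Assume that $A_\square$ is invertible. Let $A$ and $B$ be the analogues of $A_n$ and $B_n$ on $\mathbb Z^d$, with no outer PML. The plane wave $e_\xi(x)=e^{\mathrm i\xi\cdot x}$ satisfies $Ae_\xi=\hat a(\xi)e_\xi$, where
$$\hat a(\xi)=\Big(\sum_i\ell(\xi_i)-\lambda\Big)\prod_i\hat M(\xi_i),\qquad \hat M(t)=\frac{2+\cos t}3,\qquad \ell(t)=\frac{6(1-\cos t)}{2+\cos t}.$$
The function $\ell$ increases from $0$ to $12$ on $[0,\pi]$. Hence the dispersion surface
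$$\mathcal F=\{\xi\in(-\pi,\pi)^d:\hat a(\xi)=0\}$$
is a compact, connected analytic hypersurface on which $\nabla\hat a\neq0$.

Let $\Gamma=(2\pi/p)\mathbb Z^d/2\pi\mathbb Z^d$. Since $B$ is $p$-periodic, it preserves $X_\xi=\operatorname{span}\{e_{\xi+\omega}:\omega\in\Gamma\}$. Let $A(\xi)$ and $B(\xi)$ be the matrices of $A$ and $B$ in this basis, and define
$$\beta(\xi)=[B(\xi)^{-1}]_{00}.$$

**Definition 3.1.** A point $\xi\in\mathcal F$ is *regular* if $B(\xi)$ is invertible and $\beta(\xi)\ne0$. The *phase gap* $\vartheta$ is the supremum of the lengths of the arcs of $\mathbb R/\pi\mathbb Z$ that contain no value $\arg\beta(\xi)$ with $\xi$ regular.

Thus $\vartheta<\pi$ as soon as two propagation directions have different phases modulo $\pi$.

### 3.2. Main results

**Theorem 3.2 (Lower bound).** *Suppose that $A_\square$ is invertible, $1<\alpha\le2$ and $\alpha\vartheta<\pi$. For almost every $s>0$, every $\tau\in(0,1)$ and all sufficiently large $n$,*
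$$m_n(\tau)\ge k^\alpha(\log k)^{-30}.$$
*Moreover, if the initial residual is uniformly distributed on the unit sphere of $\mathbb C^N$, then with probability at least $1-N^{-2}$ the GMRES residual exceeds $N^{-2}/2$ for the first $k^\alpha(\log k)^{-30}$ steps.*

The next result shows that the hypothesis holds generically, however accurate the local PML is.

**Theorem 3.3 (The phase is not constant).** *Fix $d,\delta,\kappa,p$ and $g$ as in Section 2. For all but finitely many $\lambda\in(0,12)$, the matrix $A_\square$ is invertible and $\vartheta<\pi$. For each such $\lambda$ there is therefore $\eta>0$ such that $m_n(\tau)\ge k^{1+\eta}$ for almost every $s$, every $\tau\in(0,1)$ and all sufficiently large $n$.*

For the example, let $\nu_l=\ell(l\pi/2R)$ for $1\le l<2R$. These are the discrete Dirichlet eigenvalues of an interval of length $2R$.

**Theorem 3.4 (An extremal example).** *Let $d=2$, and fix $\delta,\kappa$ and a profile $g_0$. Let $\Lambda\subset(\nu_1,12)$ be a compact interval containing none of the numbers $\nu_1+\nu_l$. Let $g=\sigma g_0$, with $\sigma>0$ fixed and sufficiently small. For all but countably many $\lambda\in\Lambda$ and every sufficiently large even $p$, we have $\vartheta<\pi/2$. For almost every $s$, every $\tau\in(0,1)$ and all sufficiently large $n$,*
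$$k^2(\log k)^{-30}\le m_n(\tau)\le N\le k^2/\lambda .$$

For instance, $\Lambda=[0.2,0.25]$ is admissible for $\delta=4$ and $\kappa=12$, the fixed widths of [1, Table 2].

### 3.3. Proof of the lower bound

The proof has three stages. We first find many separated eigenvalues of $T_n(0)$ along several lines through the origin. We then show that enough of this separation survives for almost every $s$. Finally, we bound the degree of a polynomial that is small on these eigenvalues. Put
$$\varrho=(\log n)^{-4},\qquad t_0=n^{-1}(\log n)^{12}.$$

#### 3.3.1. The spectrum without the outer PML

At $s=0$, the matrix $T_n(0)$ is the restriction of $BA$ to the $2np$-periodic functions that are odd in each variable. Indeed, since $p\ge2R$, an interval $I_j$ contains $0$ or $np$ only if it is centred there. The local solution with odd data is then odd, and so it solves the truncated Dirichlet problem. The same observation shows that all $A_{n,j}$ are invertible at $s=0$.

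**Lemma 3.5.** *There are a finite union $\Sigma$ of lines through $0$, cutting $\mathbb C$ into sectors of angle less than $\pi/\alpha$, and a power of two $t_1\le1/32$, with the following property. Let $t_0\le t\le t_1$, and let $z_0\in\Sigma$ with $|z_0|\le t$. Then $\mathbb D(z_0,\varrho t/4)$ contains $G\ge cn^{d-2}$ disjoint groups of eigenvalues of $T_n(0)$, counted with multiplicity. Each group has $J\ge cn^2\varrho^2t$ members, at mutual distances at least $n^{-2}$.*

*Proof.* Call a regular point $\xi$ *good* if:

- $\hat a(\xi+\omega)\ne0$ for all $\omega\in\Gamma\setminus\{0\}$;
- $p\xi_i\notin\pi\mathbb Z$ for all $i$;
- $\arg\beta$ has nonzero differential along $\mathcal F$ at $\xi$.

Each condition fails only on a proper analytic subset of $\mathcal F$. For the first, an inclusion $\mathcal F+\omega\subset\mathcal F$ on the torus would make each coordinate projection of $\mathcal F$, a proper arc, invariant under $\omega_i$. This forces $\omega=0$. For the third, the phase is nonconstant because $\vartheta<\pi$.

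Good points are therefore dense. Choose finitely many of them so that the lines $\mathbb R\beta(\xi)^{-1}$ leave sectors of angle less than $\pi/\alpha$, and let $\Sigma$ be the union of these lines.

Near a chosen point $\xi^0$ and near $z=0$,
$$\det\big(A(\xi)-zB(\xi)^{-1}\big)=\big(\hat a(\xi)-z\beta(\xi)+\mathcal O(|z\hat a(\xi)|+|z|^2)\big)\prod_{\omega\ne0}\hat a(\xi+\omega).$$
By the implicit function theorem, $B(\xi)A(\xi)$ has an eigenvalue $z(\xi)=\hat a(\xi)b(\xi)$, with $b$ analytic and $b=1/\beta$ on $\mathcal F$. Write $z=ye^{\mathrm i\phi}$, where $y=\hat a|b|$ and $\phi=\arg b$. The differentials of $y$ and $\phi$ are independent at $\xi^0$. After relabelling coordinates, the map $\xi\mapsto(y,\phi)$ if $d=2$, or $\xi\mapsto(y,\phi,\xi_3)$ if $d=3$, is a diffeomorphism near $\xi^0$.

For $\xi\in\frac{\pi}{np}\mathbb Z^d$ near $\xi^0$, antisymmetrize the corresponding eigenvector in each variable. Since $p\xi_i^0\notin\pi\mathbb Z$, the spaces $X_\xi$ and their reflections are mutually orthogonal. We obtain linearly independent eigenvectors of $T_n(0)$ with eigenvalues $z(\xi)$.

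Write $z_0=y_0e^{\mathrm i\phi(\xi^0)}$. We treat $y_0\ge0$; the other sign is symmetric. The rectangle
$$\varrho t/16\le y-y_0\le\varrho t/8,\qquad|\phi-\phi(\xi^0)|\le\varrho/16$$
maps into $\mathbb D(z_0,\varrho t/4)$, and both its sides are much longer than $1/n$. For small $t_1$ it contains the images of at least $cn^2\varrho^2t$ lattice points. If $d=3$, this holds for each of $cn$ lattice values of $\xi_3$, and each value gives one group. Within a group the pairs $(y,\phi)$ are $c/n$ apart, so the eigenvalues are at least $c\varrho t/n\ge n^{-2}$ apart. ∎

#### 3.3.2. Passing to almost every outer PML

The local matrices are holomorphic in $s$ in a strip around the real axis. They belong to a finite list that does not depend on $n$, and they are invertible at $s=0$. They are therefore invertible outside a discrete set. It suffices to consider a compact interval $I\subset(0,\infty)$ avoiding this set.

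Choose a bounded, simply connected domain $U\supset I\cup\{0\}$ whose closure lies in the strip and avoids the discrete set. For $s\in U$, the difference $T_n(s)-T_n(0)$ has bounded entries and bounded interaction range, and it is supported near $\partial\Omega$. Thus
$$\|T_n(s)-T_n(0)\|_2\le C,\qquad\operatorname{rank}\big(T_n(s)-T_n(0)\big)\le Cn^{d-1}.\tag{3.1}$$

**Lemma 3.6.** *For $s\in U$, the mean of $\log|\det(T_n(s)-z)/\det(T_n(0)-z)|$ over any circle in $\mathbb D(0,1)$ of radius at least $1/n$ is at most $E:=Cn^{d-1}\log n$.*

*Proof.* On $2np$-periodic functions, $BA$ is an orthogonal sum of uniformly bounded blocks of size $p^d$. Let $Z$ be the set of their eigenvalues, so that $|Z|\le Cn^d$. Cramer's rule gives $\|(T_n(0)-z)^{-1}\|_2\le C\operatorname{dist}(z,Z)^{-p^d}$. By (3.1), the logarithm is at most
$$Cn^{d-1}\big(1+\log^+(1/\operatorname{dist}(z,Z))\big).$$
The fraction of the circle within distance $x$ of $Z$ is at most $Cn^{d+1}x$. Integration gives the result. ∎

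We need a standard estimate of Cartan type. The potential theory used in this section can be found in [14].

**Lemma 3.7.** *Let $W$ be subharmonic on $U$, with $W\le\mathsf M$ and $W(0)\ge-\mathsf M$ for some $\mathsf M>0$. Then $|\{s\in I:W(s)<-y\mathsf M\}|\le Ce^{-cy}$ for $y>0$, with constants depending only on $U$ and $I$.*

*Proof.* Map $U$ conformally onto the unit disc, fixing $0$. Then $I$ becomes a compact analytic arc. The function $v=(\mathsf M-W)/(2\mathsf M)$ is nonnegative and superharmonic, with $v(0)\le1$. It is the sum of a nonnegative harmonic function and a Green potential $\int\mathfrak g(\cdot,a)\,d\mu(a)$.

On the arc, Harnack's inequality bounds the harmonic part, and $\mathfrak g(\zeta,a)\le C\mathfrak g(0,a)\log(4/|\zeta-a|)$. The measure $d\mu'=\mathfrak g(0,a)\,d\mu$ has mass at most $1$. Jensen's inequality therefore gives
$$e^{cv(\zeta)}\le C+C\int|\zeta-a|^{-1/2}\,d\mu'(a).$$
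The integral of the right side over the arc is bounded. Markov's inequality finishes the proof. ∎

Counting eigenvalues would not be enough, since a single root can make a polynomial small on a tight cluster. We use a stronger property. Call a set *$J$-full* if, for every monic polynomial $P$ of degree $\nu$ with $0\le\nu\le J$, it contains an eigenvalue $z$ of $T_n(s)$ with
$$|P(z)|\ge\exp(-\nu\log^3n).$$

**Lemma 3.8 (Eigenvalues do not cluster).** *Let $\mathbb D(z_0,\rho)\subset\mathbb D(0,1)$, with $\rho\ge1/n$. Suppose that this disc contains $G$ disjoint groups of $J$ eigenvalues of $T_n(0)$, each group being $n^{-2}$-separated, and that $GJ\ge n^{d-1}\log^3n$. Then $\mathbb D(z_0,2\rho)$ is $(J/8)$-full for all $s\in I$ outside a set of measure at most $Cn^{-2}$.*

*Proof.* Write the eigenvalues of $T_n(s)$ as $z_0+\rho\zeta_i(s)$, $1\le i\le N$. Put $\langle\zeta\rangle=\max(1,|\zeta|)$ and $L=J\log^3n$. For an index set $S$ of size $J$, define
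$$H(S)=\sum_{i<j\in S}\log\frac{|\zeta_i-\zeta_j|}{2\langle\zeta_i\rangle\langle\zeta_j\rangle}-(L-J+1)\sum_{i\in S}\log\langle\zeta_i\rangle .$$
Every term contributes nonpositively. Let $V(s)$ be the maximum of $\sum_{l=1}^GH(S_l)$ over disjoint sets $S_1,\dots,S_G$. Set
$$\Psi(s)=\sum_{i=1}^N\big(\log\langle\zeta_i(s)\rangle-\log\langle\zeta_i(0)\rangle\big),\qquad W=V+L\Psi .$$
By Jensen's formula, $\Psi$ is the circular mean in Lemma 3.6, so $\Psi\le E$. Up to an additive constant,
$$W=\max_{S_1,\dots,S_G}\Big[\sum_l\sum_{i<j\in S_l}\log|\zeta_i-\zeta_j|+L\sum_{i\notin\bigcup_lS_l}\log\langle\zeta_i\rangle\Big].$$
Outside a discrete set of $s$, the eigenvalues can locally be listed as holomorphic functions [15, Chapter II]. There $W$ is a maximum of subharmonic functions. Since $e^W$ is continuous, $W$ is subharmonic on all of $U$.

We have $W\le LE\le CGJ^2\log n$. The given groups show that $W(0)=V(0)\ge-CGJ^2\log n$. Apply Lemma 3.7 with $y=C\log n$. Outside a set of measure $Cn^{-2}$,
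$$V(s)\ge W(s)-LE\ge-CGJ^2\log^2n .$$
Hence some $S$ has $H(S)\ge-CJ^2\log^2n$. At most $CJ/\log n$ of its indices can have $|\zeta_i|>2$. Discard them. This leaves $J'\ge J/2$ points $\zeta_i'=\zeta_i/2$ in the unit disc, with
$$\prod_{i<j}|\zeta_i'-\zeta_j'|\ge\exp(-CJ^2\log^2n).$$

Let $P$ be monic of degree $1\le\nu\le J/8$. Put $\|P\|=\max_i|P(\zeta_i')|$, and suppose that $\|P\|\le1$. Evaluate the Vandermonde determinant in the monic basis $\zeta^aP(\zeta)^b$, where $0\le a<\nu$ and $a+\nu b<J'$. Since $\sum_{l<J'}\lfloor l/\nu\rfloor\ge J'^2/(4\nu)$, its modulus is at most $J'!\,\|P\|^{J'^2/(4\nu)}$. It follows that $\|P\|\ge\exp(-C\nu\log^2n)$. Undoing the scaling costs a factor $(2\rho)^\nu\ge n^{-\nu}$, which proves the lemma. ∎

For each power of two $t\in[t_0,t_1]$, take a $(\varrho t/2)$-net of $\Sigma\cap\mathbb D(0,t)$. This gives $\mathcal O(\log^5n)$ discs in Lemma 3.5, each with $GJ\ge cn^{d-1}\log^4n$. Lemma 3.8 and the Borel–Cantelli lemma show that, for almost every $s\in I$, all large $n$ and all such $t$,
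$$\mathbb D(z,\varrho t)\text{ is $J_t$-full for every }z\in\Sigma\cap\mathbb D(0,t),\qquad J_t:=cn^2\varrho^2t.\tag{3.2}$$

#### 3.3.3. Polynomial growth and completion of the proof

**Lemma 3.9.** *Assume (3.2). If $q(0)=1$ and $\deg q\le m_*:=n^\alpha(\log n)^{-28}$, then $|q(z)|>1/2$ at some eigenvalue $z$ of $T_n(s)$.*

*Proof.* Suppose not, and multiply $q$ by $2$. Then $q(0)=2$ and $|q|\le1$ on the spectrum. Let
$$\Phi(t)=\log\max_{|z|\le t}|q(z)|\ge\log2 .$$

*Step 1: the largest scale.* Let $P$ be the monic factor of $q$ formed from its zeros in $\mathbb D(0,16t_1)$. Since $m_*\le J_{t_1}$, there is an eigenvalue $z'\in\mathbb D(0,\varrho t_1)$ with $|P(z')|\ge\exp(-m_*\log^3n)$. For $|z|\le8t_1$ we have $|P(z)|\le1$, and $|z-a|\le2|z'-a|$ for each remaining zero $a$. Comparing $q(z)$ with $q(z')$ gives
$$\Phi(8t_1)\le2m_*\log^3n\le J_{t_1}/2.\tag{3.3}$$

*Step 2: smallness on the lines.* Let $t\in[t_0,t_1]$ be a power of two with $\mathsf M:=\Phi(8t)\le J_t/2$. By Jensen's formula, $q$ has at most $2\mathsf M$ zeros $a$ with $|a|<4t$. Write $q=\tilde q\prod_a((z-a)/t)$, with the product over these zeros. Then $\log|\tilde q|\le\mathsf M$ on $\mathbb D(0,8t)$, and $\log|\tilde q(0)|\ge-C\mathsf M$. Harnack's inequality gives $|\nabla\log|\tilde q||\le C\mathsf M/t$ on $\mathbb D(0,2t)$.

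Let $z\in\Sigma\cap\mathbb D(0,t)$. Apply (3.2) to the monic polynomial formed from the zeros within $2\varrho t$ of $z$, and let $z'$ be the resulting eigenvalue. Each other zero satisfies $\log(|z-a|/|z'-a|)\le2\varrho t/|z-a|$. Since $|q(z')|\le1$,
$$\log^+|q(z)|\le C\varrho\mathsf M+\log^3n\sum_a\min\Big(1,\frac{2\varrho t}{|z-a|}\Big).$$
The subharmonic function $v(\zeta)=\mathsf M^{-1}\log^+|q(t\zeta)|$ therefore satisfies $0\le v\le1$ on the unit disc, and
$$\int_{\Sigma\cap\mathbb D(0,1)}v\,|d\zeta|\le\eta_n:=C\varrho\log(1/\varrho)\log^3n\longrightarrow0 .$$

*Step 3: decay towards the origin.* Let $\pi/\alpha'$ be the largest sector angle, so that $\alpha'>\alpha$. In a sector of the unit disc, the harmonic measure of the circular arc at $\zeta$ is at most $2|\zeta|^{\alpha'}$. This follows by mapping the sector onto a half-disc. On the straight sides, comparison with a half-plane bounds the density of harmonic measure by $1/\operatorname{dist}(\zeta,\Sigma)$. Hence
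$$v(\zeta)\le2|\zeta|^{\alpha'}+\min\big(1,\eta_n/\operatorname{dist}(\zeta,\Sigma)\big).$$
Fix a power of two $\theta<1/16$ with $2(16\theta)^{\alpha'}\le\theta^\alpha/2$. Averaging over discs of radius $8\theta$ gives $v\le\theta^\alpha/2+o(1)$ on $\mathbb D(0,8\theta)$, uniformly in $q$ and $t$. For large $n$, therefore,
$$\Phi(8\theta t)\le\theta^\alpha\Phi(8t)\le J_{\theta t}/2 .$$

*Step 4: iteration.* By (3.3), Steps 2 and 3 apply at $t=t_1,\theta t_1,\dots$ until $t$ falls below $t_0$. Thus
$$\log2\le(t_0/t_1)^\alpha\,\Phi(8t_1)\le C(\log n)^{12\alpha+3-28}.$$
The right side tends to zero because $\alpha\le2$. This is a contradiction. ∎

*Proof of Theorem 3.2.* The matrices $A_nB_n$ and $T_n(s)$ have the same spectrum. For each eigenvalue $z$, choose a unit left eigenvector $w_z$ of $A_nB_n$. For a uniformly distributed unit vector $r$, we have $\mathbb P(|w_z^*r|<x)\le Nx^2$. With probability at least $1-N^{-2}$, therefore, $|w_z^*r|\ge N^{-2}$ for every $z$. For such $r$, Lemma 3.9 gives
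$$\|q(A_nB_n)r\|_2\ge\max_z|q(z)|\,|w_z^*r|>N^{-2}/2$$
whenever $q(0)=1$ and $\deg q\le m_*$. This proves the second assertion.

Now start from one such $r$ and apply the definition of $m_n(\tau)$ successively $j=\lceil\log(2N^2)/\log(1/\tau)\rceil$ times. The product of the resulting polynomials has degree at most $jm_n(\tau)$ and reduces the residual to at most $N^{-2}/2$. Hence $m_n(\tau)>m_*/j$, which proves the first assertion. ∎

## 4. Analysis of the phase gap

### 4.1. An interface formula for the inverse preconditioner

We begin in one dimension. Let $\mathbf K$ and $\mathbf M$ be the direct sums over $j\in\mathbb Z$ of the local stiffness and mass matrices. Let $\mathcal A$ be a linear combination of $K$ and $M$, with off-diagonal entry $o$. Let $\boldsymbol{\mathcal A}$ be the same combination of $\mathbf K$ and $\mathbf M$.

We describe a family of local vectors $(u_j)$ by $u=\sum_j\chi_ju_j$ and by the jumps $w=u_{j+1}-u_j$ on shared nodes. Place the origin at one interface. The shared nodes are $|x|<R$, and the weight $\chi$ of the right subdomain rises linearly from $0$ to $1$ on $[-\delta,\delta]$. The left and right local vectors are $u-\chi w$ and $u+(1-\chi)w$.

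On the rows $|x|<R$, write the left and right local matrices as $\mathcal A+\Delta_+$ and $\mathcal A+\Delta_-$. The matrix $\Delta_+$ has rows in $[\delta,R-1]$ and columns in $[\delta,R]$. It contains the PML terms and the entry $\Delta_+(R-1,R)=-o$, which removes the Dirichlet node. The matrix $\Delta_-$ is its mirror image. Substitution shows that, in the coordinates $(u,w)$,
$$\boldsymbol{\mathcal A}=\begin{pmatrix}\mathcal A&\mathcal C\\ \mathcal E&\mathcal S\end{pmatrix},\qquad\mathcal C=\chi\mathcal A-\mathcal A\chi,\quad\mathcal E=\Delta_--\Delta_+,\quad\mathcal S=\mathcal A+\Delta_++\Delta_-,\tag{4.1}$$
with one copy of $\mathcal C,\mathcal E,\mathcal S$ per interface. Here $\mathcal S$ acts on the nodes $|x|<R$. It is the Dirichlet problem on $(-R,R)$ with a PML at each end.

The restrictions of a global vector have zero jumps. The RAS operator is therefore the upper left block of $\boldsymbol{\mathcal A}^{-1}$. When $\boldsymbol{\mathcal A}$ and $\mathcal S$ are invertible, its inverse is the banded operator
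$$F=\mathcal A-\mathcal C\mathcal S^{-1}\mathcal E.\tag{4.2}$$
In $d$ dimensions we take tensor products of these coordinates. Then $B$ is the upper left block of $\mathbf A^{-1}$, where
$$\mathbf A=\sum_i\mathbf M\otimes\dots\otimes\mathbf K\otimes\dots\otimes\mathbf M-\lambda\mathbf M^{\otimes d}.$$

**Lemma 4.1.** *Suppose that $\boldsymbol{\mathcal A}$ has no PML terms, because $\mathcal A=M$ or because $g$ is replaced by $0$. Let $\xi\in\mathbb C$ satisfy $\mathcal Ae_\xi=0$ and $\sin2R\xi\ne0$, and let $o\neq0$. Then, at each interface,*
$$-e_{-\xi}^\top\,\mathcal C\mathcal S^{-1}\mathcal E\,e_\xi=-2o\sin\xi\,\cot2R\xi .$$

*Proof.* The vector $w=-\mathcal S^{-1}\mathcal Ee_\xi$, extended by $w(\pm R)=\pm e_\xi(\pm R)$, solves $\mathcal Aw=0$ on $|x|<R$. Hence $w=-\mathrm i\cot(2R\xi)\,e_\xi+c'e_{-\xi}$ for some $c'\in\mathbb C$. Summation by parts gives
$$e_{-\xi}^\top\mathcal Cw=o\sum_x\big(\chi(x+1)-\chi(x)\big)\big[e_{-\xi}(x+1)w(x)-e_{-\xi}(x)w(x+1)\big].$$
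The square bracket is the constant $-2\sin\xi\cot2R\xi$, and the increments of $\chi$ sum to $1$. ∎

### 4.2. Proof that the phase is not constant

*Proof of Theorem 3.3.* Constancy of the phase is an algebraic identity. We disprove it by expanding at $\lambda=\infty$.

*Step 1: reduction to one dimension.* The functions $\det B(\xi)$ and $\beta(\xi)\det B(\xi)$ are trigonometric polynomials with coefficients rational in $\lambda$. By reflection symmetry they are even in each $\xi_i$. Put $\mu_i=\ell(\xi_i)$, so that $\cos\xi_i=(6-2\mu_i)/(6+\mu_i)$. On $\mathcal F$ we have $\mu_1=\lambda-\mu_2-\dots-\mu_d$. Thus $\det B$ and $\beta$ become rational functions of $(\lambda,\mu_2,\dots,\mu_d)$.

Let $\beta^\sharp$ be $\beta$ with its coefficients conjugated. It suffices to show that $\det B$, $\beta$ and $\partial_{\mu_2}(\beta/\beta^\sharp)$ are nonzero rational functions. For all but finitely many fixed $\lambda$ they then remain so in the other variables. Since $\beta/\beta^\sharp=e^{2\mathrm i\arg\beta}$ on $\mathcal F$, this gives $\vartheta<\pi$.

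Put $\epsilon=1/\lambda$, and let $F_\epsilon$ be (4.2) for $\mathcal A=M-\epsilon K$. Its $00$ entry in the plane wave basis is the even trigonometric polynomial
$$\frac1p\sum_{x\bmod p}\sum_yF_\epsilon(x,y)e^{\mathrm i\xi(y-x)}=f_0(\xi)+\epsilon f_1(\xi)+\mathcal O(\epsilon^2).$$
The coefficients of $f_0$ are real. Let $f_1^{\rm I}$ have as coefficients the imaginary parts of those of $f_1$.

We have $-\epsilon\mathbf A=(\mathbf M-\epsilon\mathbf K)^{\otimes d}+\mathcal O(\epsilon^2)$. For $\xi$ in a bounded subset of $\mathbb C^d$ and small $\epsilon$, the matrix $B(\xi)$ is therefore invertible, and
$$-\epsilon\beta(\xi)=\prod_i\big(f_0(\xi_i)+\epsilon f_1(\xi_i)\big)+\mathcal O(\epsilon^2).$$
Let $\epsilon\to0$ with $\mu_2,\dots,\mu_d$ fixed. Then $\cos\xi_1\to-2$, and we may take $\xi_1\to\xi_*$ with $e^{\mathrm i\xi_*}=\sqrt3-2$. Here $Me_{\xi_*}=0$, so Lemma 4.1 gives $f_0(\xi_*)\ne0$. Thus $\beta\not\equiv0$, and away from the zeros of $f_0$,
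$$\lim_{\epsilon\to0}\frac{\beta/\beta^\sharp-1}{2\mathrm i\epsilon}=\frac{f_1^{\rm I}(\xi_*)}{f_0(\xi_*)}+\sum_{i\ge2}\frac{f_1^{\rm I}(\xi_i)}{f_0(\xi_i)}.$$
It remains to show that $f_1^{\rm I}$ is not a constant multiple of $f_0$. We compare two Fourier coefficients.

*Step 2: the highest coefficient.* Write $\mathcal S=M_S-\epsilon K_S$ and $\mathcal G=M_S^{-1}$. The entry $\mathcal G(x,y)$ is nonzero, has sign $(-1)^{x-y}$, and has modulus at most $3$. Also $\mathcal G(x,x)\ge3/2$. Since $M_S$ is tridiagonal,
$$\mathcal G(a,x)\mathcal G(x,b)=\mathcal G(a,b)\mathcal G(x,x)\qquad(a\le x\le b).$$
The coefficients (2.2) of $K_S$ satisfy $\operatorname{Im}D_x^\pm\le0$, so $(-1)^{x-y}\operatorname{Im}K_S(x,y)\le0$. Moreover,
$$\Upsilon:=\sum_{x=\delta}^{R-1}\big(|\operatorname{Im}D_x^+|+|\operatorname{Im}D_x^-|\big)>0 .$$

The rows of $\mathcal C$ lie in $[-\delta,\delta]$, and the columns of $\mathcal E$ satisfy $\delta\le|y|\le R$. The frequency $R+\delta$ therefore comes from the single entry
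$$F_\epsilon(-\delta,R)=\frac{o^2}{2\delta}\,\mathcal S^{-1}(a,b),\qquad a=1-\delta,\quad b=R-1,\quad o=\tfrac16+\epsilon .$$
At this frequency, the ratio of the coefficients of $f_1^{\rm I}$ and $f_0$ is $\operatorname{Im}(\mathcal GK_S\mathcal G)(a,b)/\mathcal G(a,b)$. Every term of this double sum is nonpositive. Keeping only the diagonal entries $K_S(x,x)$ with $\delta\le x<R$ shows that the ratio is at most $-3\Upsilon/2$.

*Step 3: the constant coefficient.* The matrix $-\mathcal C\mathcal S^{-1}\mathcal E$ has nonzero diagonal entries only at $\pm\delta$. Both equal
$$\frac o{2\delta}\,(\mathcal S^{-1}\Delta_+)(\delta-1,\delta).$$
Column $\delta$ of $\Delta_+$ consists of $-\epsilon(D_\delta^+-1)$ and, if $\kappa\ge2$, of $\epsilon(D_{\delta+1}^--1)$. The constant coefficient of $f_0$ is thus $2/3$. That of $f_1^{\rm I}$ has modulus at most $\frac2p\cdot\frac1{12\delta}\cdot3\Upsilon$. Their ratio has modulus at most $3\Upsilon/(4p)$, so it differs from the ratio in Step 2.

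This proves that $\vartheta<\pi$ for all but finitely many $\lambda$. The bound on $m_n(\tau)$ follows from Theorem 3.2. ∎

**Remark 4.2 (The systems are solvable).** The determinant of $T_n(0)$ is rational in $\lambda$. It is nonzero for large $\lambda$, since $A_n$ is then negative definite and every $B(\xi)$ with real $\xi$ is invertible. Also, $\det T_n(s)$ is meromorphic in $s$. For all but countably many $\lambda$, and then for almost every $s$, all the matrices $T_n(s)$ are therefore invertible.

### 4.3. Construction of the extremal example

Let $\mathcal C(\mu),\mathcal E(\mu),\mathcal S(\mu)$ be the blocks in (4.1) for $\mathcal A=K-\mu M$. For $\mu=\ell(\xi)$ with $0<\xi<\pi$, define
$$\psi(\mu)=-\hat M(\xi)^{-1}\,e_{-\xi}^\top\,\mathcal C(\mu)\mathcal S(\mu)^{-1}\mathcal E(\mu)\,e_\xi .$$
This function does not depend on $p$. The next lemma shows that, in a large cell, the edges dominate the cross point.

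**Lemma 4.3.** *Let $d=2$, and suppose that $\mathcal S(\mu)$ is invertible for all real $\mu$. For all but countably many $\lambda\in(0,12)$ and each $\xi\in\mathcal F\cap(0,\pi)^2$, the matrix $B(\xi)$ is invertible for large $p$, and*
$$\lim_{p\to\infty}p\,\beta(\xi)=\hat M(\xi_1)\hat M(\xi_2)\big(\psi(\mu_1)+\psi(\mu_2)\big),\qquad\mu_i=\ell(\xi_i).$$

*Proof.* Exclude the countably many $\lambda$ for which $A_\square$ is singular for some $p$. Restrict $\mathbf A$ to families with the quasi-periodicity of $e_\xi$, and use a period cell centred at a cross point. Split off the $(u,u)$ component:
$$\mathbf A=\begin{pmatrix}A&\mathbf C\\ \mathbf E&\mathcal N\end{pmatrix}.$$
The block $\mathcal N$ acts on the components $(u,w)$, $(w,u)$ and $(w,w)$. If it is invertible, then so is $B(\xi)$, and $p^2\beta=-e_\xi^*\mathbf C\mathcal N^{-1}\mathbf Ee_\xi$.

Let $\mathcal N_0$ be block diagonal, consisting of the first two diagonal blocks of $\mathcal N$ and the identity. For $p>2R$, the difference $\mathcal N_1=\mathcal N-\mathcal N_0$ is a fixed finite matrix supported near the cross point. Let $\Pi$ be the coordinate projection onto a fixed set of indices containing its support.

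The first two blocks of $\mathcal N_0$ are convolutions along an edge, with the invertible symbol $\hat M(t)\mathcal S(\lambda-\ell(t))$. The entries of their inverses are Riemann sums for the Fourier coefficients of the inverse symbol. On the range of $\Pi$, therefore,
$$Q_p:=I+\mathcal N_1\Pi\mathcal N_0^{-1}\Pi\longrightarrow Q(\lambda),$$
where $Q$ is independent of $\xi$ and real-analytic in $\lambda\in\mathbb R$.

We claim that $\det Q\not\equiv0$. As $\lambda\to\infty$, we have $-\mathbf A/\lambda\to\mathbf M\otimes\mathbf M$ uniformly in $p$. The inverse of this limit is bounded uniformly in $p$. So is $F_0\otimes F_0$, which inverts the upper left block of that inverse. By the Schur complement formula, the lower right block of $\mathbf M\otimes\mathbf M$ has a uniformly bounded inverse. For a fixed large $\lambda$, the same then holds for $\mathcal N$. Thus $Q_p^{-1}=I-\mathcal N_1\Pi\mathcal N^{-1}\Pi$ is bounded, and $Q(\lambda)$ is invertible.

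Exclude the finitely many zeros of $\det Q$ in $[0,12]$. For large $p$,
$$\mathcal N^{-1}=\mathcal N_0^{-1}-\mathcal N_0^{-1}\Pi\,Q_p^{-1}\mathcal N_1\,\Pi\mathcal N_0^{-1},\tag{4.3}$$
with $Q_p^{-1}$ bounded. Since $\lambda-\mu_1=\mu_2$, the $(u,w)$ component of $\mathcal N_0^{-1}\mathbf Ee_\xi$ is
$$e_{\xi_1}\otimes\mathcal S(\mu_2)^{-1}\mathcal E(\mu_2)e_{\xi_2}.$$
The $(w,u)$ component is symmetric, and the $(w,w)$ component is independent of $p$. All entries are bounded, and the same holds for $e_\xi^*\mathbf C\mathcal N_0^{-1}$. The second term of (4.3) therefore contributes $\mathcal O(1)$ to $p^2\beta$. The first contributes
$$p\,\hat M(\xi_1)\hat M(\xi_2)\big(\psi(\mu_1)+\psi(\mu_2)\big)+\mathcal O(1).$$
Dividing by $p$ proves the lemma. ∎

*Proof of Theorem 3.4.* At $\sigma=0$, the zeros of $\det\mathcal S(\mu)$ are the simple eigenvalues $\nu_l$. They continue to analytic functions $\nu_l(\sigma)$. Let $v$ be the real sine eigenvector for $\nu_l$, and put $a(x)=g_0'(|x|-\delta)$. By (2.2),
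$$(v^\top M_Sv)\,\nu_l'(0)=-\mathrm i\Big[\sum_x\big(v(x+1)-v(x)\big)^2\int_x^{x+1}a+\Big(2-2\cos\frac{l\pi}{2R}\Big)\sum_xa(x)v(x)^2\Big].$$
The bracket is positive, because $v(R-1)\ne0=v(R)$. For small $\sigma>0$, every $\nu_l(\sigma)$ is therefore nonreal, and Lemma 4.3 applies.

At $\sigma=0$, Lemma 4.1 with $o=-1/\hat M(\xi)$ gives $\psi=\ell'(\xi)\cot2R\xi$. This has a simple pole at $\mu=\nu_1$. Since $\psi\det\mathcal S$ is holomorphic in $(\mu,\sigma)$, near $(\nu_1,0)$ we have
$$\psi(\mu)=\frac{b(\mu,\sigma)}{\mu-\nu_1(\sigma)},\qquad b\text{ holomorphic},\quad b_0:=b(\nu_1,0)\neq0 .$$

For $y\in\{-\sqrt3,0,\sqrt3\}$, take the point of $\mathcal F\cap(0,\pi)^2$ with
$$\mu_1=\operatorname{Re}\nu_1(\sigma)+y\operatorname{Im}\nu_1(\sigma),\qquad\mu_2=\lambda-\mu_1 .$$
By the choice of $\Lambda$, the number $\mu_2$ stays in a compact subset of $(0,12)$ that avoids all $\nu_l$. Hence $\psi(\mu_2)$ stays bounded as $\sigma\to0$. Uniformly for $\lambda\in\Lambda$,
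$$\operatorname{Im}\nu_1(\sigma)\,\big(\psi(\mu_1)+\psi(\mu_2)\big)\longrightarrow\frac{b_0}{y-\mathrm i}.$$
The arguments of these three limits divide $\mathbb R/\pi\mathbb Z$ into arcs of length $\pi/3$.

Fix $\sigma$ so small that the three values of $\psi(\mu_1)+\psi(\mu_2)$ are nonzero and leave arcs shorter than $\pi/2$. By Lemma 4.3, for all but countably many $\lambda\in\Lambda$ and all large $p$, the three points are regular and $\vartheta<\pi/2$. Theorem 3.2 with $\alpha=2$ gives the lower bound, and Remark 4.2 gives the upper bound. ∎

## 5. Conclusion

For generic parameters, RAS–PML with bounded local problems needs a superlinear number of GMRES iterations in the worst case, even in a homogeneous medium. Waves travelling in different directions produce small eigenvalues along different lines through the origin, and a residual polynomial must be small on all of them. In two dimensions this can force nearly as many iterations as there are unknowns.

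The results are asymptotic, and the exponent may be very close to one for an accurate PML. The proof uses half-width boundary cells and excludes a null set of outer PML strengths, which we have not identified. It gives no bound for a prescribed source, such as the Gaussian in [1]. We have not determined how fast the widths must grow for a linear count, or whether logarithmic growth is enough.
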